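# Canonical Integral Curves for Planar Divergence-Measure Fields without Concentration Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Curves can be extracted from a divergence-measure field $m$ by approximating it with Lipschitz fields and integrating these. We ask which curves are obtained in the limit, and whether they depend on the approximation. We consider compactly supported planar fields, and approximations whose masses converge and whose divergences stay bounded in $L^1$. For every such $m$, the decompositions obtained in the limit consist of curves that do not cross. Our main result assumes that $\liminf_{r\to0}|m|(B_r(x))/r=0$ at every point $x$. Then $m$ determines a family of pairwise disjoint curves, its leaves, and a decomposition of $m$ is a limit of integral curves if and only if it follows the leaves. The field need not have a stream function or a Lebesgue density. Examples lying in $L^p$ for all $p<2$ show that a single exceptional point can make the limit depend on the approximation, and that a field satisfying our hypothesis can also decompose into two transverse foliations, which no approximation selects.

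**Keywords:** curve reconstruction, divergence-measure fields, Smirnov decomposition, integral curves, selection principle.

## 1. Introduction

When filaments are encoded by a vector field, computing the field is only the first half of the reconstruction, since the curves must then be read from it.

Laville, Blanc-Féraud and Aubert [17] proposed to recover curves from data $y$ by solving

$$\min_{m\in\mathcal V(\mathcal X)}\ \frac12\|y-\Phi m\|_{\mathcal H}^2+\lambda\big(\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV}\big).\tag{CROC}$$

Here $\mathcal V(\mathcal X)$ consists of the finite vector measures on an open set $\mathcal X\subset\mathbb R^2$ whose divergence is a finite measure. Tsafack, Blanc-Féraud and Aubert [22] showed that the infimum is unchanged on the subspace $\mathcal W(\mathcal X)$ of fields $f\,dx$ with $f$ and $\operatorname{div}f$ integrable. They compute an approximate minimizer $f$, interpolate it, and obtain curves from

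$$\dot\gamma=f(\gamma).\tag{1}$$

Their convergence theorem concerns the fields. We study the last step. *What happens to the solutions of (1) along an approximating sequence? Does the limit field determine the answer?*

Smirnov's theorem [21] represents the limit field as a superposition of curves, but the representation is not unique. Canonical curves in the plane have mostly been obtained from a stream function. This is the approach of Alberti, Bianchini and Crippa [1, 2] for bounded divergence-free fields, of Bianchini and Gusev [6] for bounded steady nearly incompressible fields, and of Gusev and Korobkov [13] for divergence-free fields in $L^p$, $p\ge2$. Level sets also decompose divergence-free measures into loops [4, 8]. Hauray [14] observed, on an example from [11], that divergence-free approximation selects the flow that preserves the stream function.

In any dimension, Bianchini and Bonicatto [5] obtain disjoint trajectories under a local flux condition, which they verify for nearly incompressible $BV$ fields. See [3] for the relation between disjoint trajectories and well-posedness. For autonomous fields in dimension three, smooth approximation is not a selection principle for the transport equation [9, 10].

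A general element of $\mathcal V$ has sources and sinks, no stream function and no $BV$ regularity. To our knowledge, no selection theorem was available for such fields.

### 1.1 Contributions

Call $x$ a *concentration point* of $m$ if

$$\liminf_{r\to0}\frac{|m|(B_r(x))}{r}>0 .\tag{2}$$

Fields in $L^2$ have no such point, by the Cauchy–Schwarz inequality. Many singular fields have none either, for example parallel segments weighted by a Cantor measure.

In Section 3 we define the *leaves* of $m$ by a zero-flux condition. They are pairwise disjoint curves, and their definition involves neither a decomposition nor an approximation.

In Section 4 we consider a compactly supported $m\in\mathcal V(\mathbb R^2)$ and Lipschitz approximations with converging masses and $L^1$-bounded divergences. Their integral curves yield non-crossing decompositions of $m$ (Proposition 4.2). Our main result, Theorem 4.3, states that **if $m$ has no concentration point**, then for a decomposition of $m$,

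$$\text{limit of integral curves}\iff\text{non-crossing}\iff\text{follows the leaves of }m .$$

Different approximations can therefore differ only in how the same leaves are cut into pieces and parametrized. Corollary 4.4 applies this to minimizing sequences of (CROC), on regions free of concentration points.

Section 5 gives three examples. The first is a crossing of two filaments. Every point of a filament is a concentration point, so only the non-crossing statement applies there. The second shows that one concentration point can destroy the selection. The third shows that, even without concentration points, most pairs of transverse curves in a decomposition can be invisible to every approximation.

## 2. Preliminary Concepts and Notations

**Notation 2.1.** Lengths and total variations are measured with a fixed norm $|\cdot|$ on $\mathbb R^2$, for instance the $\ell^1$ norm used in [22]. The discs $B_r(x)$ are Euclidean and open. We write $\|m\|=|m|(\mathbb R^2)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The compactly supported elements of $\mathcal V(\mathbb R^2)$ form the space $\mathcal V_c$.

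A *curve* is an element of $\mathcal C=C([0,1];\mathbb R^2)$, which carries the uniform topology. We use the same letter for a curve and its image. An *arc* is an injective curve. A *triod* consists of three arcs with a common endpoint, the *vertex*, which are otherwise pairwise disjoint. A Lipschitz curve has a length $\operatorname{len}\gamma$ and defines a measure by

$$\langle\mu_\gamma,g\rangle=\int_0^1g(\gamma)\cdot\dot\gamma\,ds,\qquad \operatorname{div}\mu_\gamma=\delta_{\gamma(0)}-\delta_{\gamma(1)} .$$

**Definition 2.2 (Decomposition).** A *decomposition* of $m\in\mathcal V_c$ is a finite positive Borel measure $\eta$ on $\mathcal C$, concentrated on nonconstant Lipschitz curves, such that

$$m=\int\mu_\gamma\,d\eta,\qquad \|m\|=\int\operatorname{len}\gamma\,d\eta .$$

No condition is put on the endpoints, so curves may be cut into pieces.

**Lemma 2.3.** *Let $\eta$ be a decomposition of $m$.*

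1. *$|m|(A)=\int\int_0^1\mathbb 1_A(\gamma)|\dot\gamma|\,ds\,d\eta$ for every Borel set $A$.*
2. *There is a bounded Borel field $\xi$ such that $\eta$-almost every curve satisfies $\xi(\gamma)\cdot\dot\gamma=|\dot\gamma|$ almost everywhere. We call such curves coherent.*
3. *If $x$ is not a concentration point, then $\eta\{\gamma:x\in\gamma\}=0$.*

*Proof.* In (1), the right-hand side is a measure that dominates $|m|$ and has the same total mass. For (2), choose $\xi$ of dual norm at most one with $\int\xi\cdot dm=\|m\|$. The inequality $\xi(\gamma)\cdot\dot\gamma\le|\dot\gamma|$ then becomes an equality after integration. For (3), part (1) gives

$$\eta\{\gamma: x\in\gamma,\ \gamma\not\subset B_r(x)\}\le C\,|m|(B_r(x))/r .$$

As $r\downarrow0$, the left-hand side increases to $\eta\{\gamma:x\in\gamma\}$. □

**Definition 2.4 (Crossing).** Let $\alpha,\beta$ be curves, neither of which contains an endpoint of the other. Their *intersection number* $I(\alpha,\beta)$ is the winding number about $0$ of the map $(s,t)\mapsto\alpha(s)-\beta(t)$ on $\partial[0,1]^2$. Two curves *cross* if they have subcurves whose intersection number is defined and nonzero.

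A decomposition $\eta$ is *non-crossing* if $\eta\otimes\eta$-almost no pair crosses. It is *disjoint* if $\eta\otimes\eta$-almost every pair has disjoint images.

The number $I$ is locally constant, is additive under concatenation, and vanishes for disjoint curves. For closed $\alpha$,

$$I(\alpha,\beta)=\operatorname{wind}(\alpha,\beta(0))-\operatorname{wind}(\alpha,\beta(1)).\tag{3}$$

The crossing pairs form an open subset of $\mathcal C^2$. In particular, no two curves in the support of a non-crossing decomposition cross.

We use the following published results, together with the Jordan curve theorem and its usual consequences.

**Theorem 2.5 ([21, Theorem C], with [8] for the divergence-free part).** *For $m\in\mathcal V_c$ there is a positive $\sigma$-finite measure $\pi$ on Lipschitz arcs and Lipschitz Jordan curves such that, for the Euclidean norm,*

$$m=\int\mu_\gamma\,d\pi,\qquad |m|=\int|\mu_\gamma|\,d\pi,\qquad |\operatorname{div}m|=\int|\operatorname{div}\mu_\gamma|\,d\pi .$$

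**Theorem 2.6 ([19]; [20, Chapter 8]).** *A family of pairwise disjoint triods in the plane is countable. If the image of a nonconstant curve contains no triod, it is an arc or a Jordan curve.*

The use of the first statement, Moore's theorem, to study planar trajectories comes from [1].

## 3. The Leaves of a Field: Definition and Analysis

**Definition 3.1 (Wall).** Let $m\in\mathcal V(\mathcal X)$. A compact set $K\subset\mathcal X$ is a *wall* if $|m|(K)=|\operatorname{div}m|(K)=0$ and

$$\operatorname{div}(wm)=w\operatorname{div}m\quad\text{in }\mathcal D'(O)\tag{4}$$

for every open $O\subset\mathcal X$ and every bounded Borel function $w$ on $O$ that is locally constant on $O\setminus K$.

This says that no flux passes through $K$. It is a local form of the vanishing of the distributional normal trace; see [16] for traces of measure-valued fields. Compact subsets of walls are walls.

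**Proposition 3.2.**

1. *If $\eta$ is a decomposition of $m\in\mathcal V_c$ and $\eta$-almost every curve misses the compact set $K$, then $K$ is a wall.*
2. *Let $K_1,\dots,K_N$ be walls. Suppose that only finitely many points belong to two of them, and that none of these is a concentration point. Then $\bigcup_iK_i$ is a wall.*

*Proof.* (1) The set $K$ is null for both measures, by Lemma 2.3 and the identity $\operatorname{div}m=\int(\delta_{\gamma(0)}-\delta_{\gamma(1)})\,d\eta$. For $\varphi\in C_c^\infty(O)$, the function $w\varphi$ is smooth outside $K$, with gradient $w\nabla\varphi$. Hence

$$\langle\mu_\gamma,w\nabla\varphi\rangle=(w\varphi)(\gamma(1))-(w\varphi)(\gamma(0))$$

for almost every $\gamma$. Integrating in $\eta$ gives (4).

(2) Identity (4) is local, so it holds away from the finitely many common points. Let $p$ be one of them, and let $\varphi$ be a test function supported near $p$. Take $\chi_r\in C_c^\infty(B_r(p))$ equal to one near $p$, with $0\le\chi_r\le1$ and $|\nabla\chi_r|\le C/r$. Then (4) holds when tested with $(1-\chi_r)\varphi$. The contribution of $\chi_r\varphi$ is at most

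$$C\big(r^{-1}|m|(B_r(p))+|\operatorname{div}m|(B_r(p))\big).$$

This tends to zero along a sequence of radii, because $p$ lies on a wall and is not a concentration point. □

**Definition 3.3 (Regular arc).** A *branch point* is the vertex of a triod whose three arcs are walls. An arc is *regular* if it is a wall and contains no branch point.

**Proposition 3.4.** *Two regular arcs with a common interior point $x$ share a subarc that has $x$ in its interior.*

*Proof.* Let $\alpha,\beta$ be the arcs and let $U=\{s:\beta(s)\notin\alpha\}$. Suppose that $s\notin U$ is an endpoint of a component of $U$. Then $\beta(s)$ is an endpoint of $\alpha$, since otherwise the two halves of $\alpha$ and a short part of $\beta$ would form a triod of walls. There are at most two such parameters, so $U$ has finitely many components and $\beta^{-1}(x)\notin\overline U$. □

The regular arcs with their endpoints removed therefore form an atlas of a Hausdorff one-dimensional manifold.

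**Definition 3.5 (Leaf).** The *leaves* of $m$ are the connected components of this manifold. A nonconstant Lipschitz curve *follows a leaf* if its constant-speed parametrization is a continuous, locally injective map from $(0,1)$ into a leaf.

The leaves are pairwise disjoint. Each is an injective continuous image of a line or a circle, since a long ray admits no continuous injection into the plane.

**Remark 3.6 (Locality).** For smooth $\chi\ge0$,

$$\operatorname{div}(w\chi m)-w\operatorname{div}(\chi m)=\chi\,\big(\operatorname{div}(wm)-w\operatorname{div}m\big).$$

Thus $m$ and $\chi m$ have the same walls, branch points and regular arcs inside $\{\chi>0\}$.

The definition does not by itself guarantee that any leaf exists. The next two results provide them.

**Proposition 3.7.** *Let $m\in\mathcal V_c$ have no concentration point. Every non-crossing decomposition of $m$ is disjoint. Almost every one of its curves runs monotonically along an arc or around a Jordan curve, possibly making several turns.*

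**Proposition 3.8.** *Let $m\in\mathcal V_c$ have no concentration point. Almost every curve of a disjoint decomposition of $m$ follows a leaf.*

The proofs are given in Appendices A and B. Proposition 3.8 is the main step. A disjoint decomposition has local stream functions, but these depend on the decomposition. We show that they are nevertheless constant on every arc that is a wall. Otherwise such an arc would close off a thin strip between two curves of the decomposition, and the flux in the strip would have to be absorbed by divergence located on the wall.

## 4. Limits of Integral Curves

**Definition 4.1 (Approximation).** An *approximation* of $m\in\mathcal V_c$ is a sequence of Lipschitz fields $f_n$, supported in a common compact set, such that

$$f_n\,dx\overset*\rightharpoonup m,\qquad\|f_n\|_{L^1}\to\|m\|,\qquad\sup_n\|\operatorname{div}f_n\|_{L^1}<\infty .$$

A decomposition of $f_n\,dx$ is *classical* if almost every curve is a nondecreasing reparametrization of a solution of $\dot\gamma=f_n(\gamma)$ on a compact time interval.

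Mollification gives an approximation of every $m\in\mathcal V_c$. Limits of decompositions are taken narrowly on $\mathcal C$, and constant curves are deleted from the limit.

**Proposition 4.2.** *Let $(f_n)$ be an approximation of $m\in\mathcal V_c$.*

1. *The fields $f_n\,dx$ have classical decompositions $\eta_n$ with bounded masses and uniformly Lipschitz curves.*
2. *Every such sequence $(\eta_n)$ has a convergent subsequence, and every limit is a non-crossing decomposition of $m$.*

*In particular, every $m\in\mathcal V_c$ has a non-crossing decomposition.*

*Proof.* (1) Apply Theorem 2.5 to $f=f_n$. Since there is no cancellation in the Euclidean norm, $\dot\gamma$ is a nonnegative multiple of $f(\gamma)$ almost everywhere. There is therefore no cancellation in the norm $|\cdot|$ either. Moreover,

$$\int\int_0^1\frac{|\dot\gamma|}{|f(\gamma)|}\,ds\,d\pi=\mathcal L^2(\{f\ne0\})<\infty .$$

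If $f(z)=0$, then $|f(x)|\le C|x-z|$, so the inner integral is infinite for a curve through $z$. Hence almost every curve avoids the zeros of $f$ and is a reparametrized solution of (1).

Cut each curve of length $L>1$ into $\lceil L\rceil\le2L$ equal parts. Run each closed curve of length $L\le1$ exactly $k=\lfloor1/L\rfloor$ times, and multiply its weight by $1/k\le2L$. With constant-speed parametrizations, this gives a classical decomposition into $1$-Lipschitz curves, of mass at most $2\|f\|_{L^1}+\frac12\|\operatorname{div}f\|_{L^1}$.

(2) The measures $\eta_n$ are carried by a fixed compact set of uniformly Lipschitz curves, so a subsequence converges to some $\eta$. On this set, $\gamma\mapsto\langle\mu_\gamma,g\rangle$ is continuous for continuous $g$, and length is lower semicontinuous. Thus $m=\int\mu_\gamma\,d\eta$ and

$$\|m\|\le\int\operatorname{len}\gamma\,d\eta\le\lim\|f_n\|_{L^1}=\|m\| .$$

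Two solutions of (1) that meet lie on the same orbit. An orbit is Lebesgue-null, so the curves lying on it have zero weight by Lemma 2.3. Hence classical decompositions are disjoint. Since crossing is an open condition and $\eta_n\otimes\eta_n\to\eta\otimes\eta$, the limit is non-crossing. □

**Theorem 4.3 (Selection of the leaves).** *Let $m\in\mathcal V_c$ have no concentration point. For a decomposition $\eta$ of $m$, the following are equivalent.*

1. *$\eta$ is a limit of classical decompositions along some approximation of $m$.*
2. *$\eta$ is non-crossing.*
3. *$\eta$ is disjoint.*
4. *$\eta$-almost every curve follows a leaf of $m$.*

*Such decompositions exist and form a convex set. In (1), the fields can be chosen smooth.*

*Proof.* The last paragraph of the preceding proof gives (1)⇒(2). Propositions 3.7 and 3.8 give (2)⇒(3)⇒(4).

*(4)⇒(3).* Use constant-speed parametrizations. If $\gamma$ follows a leaf, then $\gamma((0,1))$ is open in that leaf and is a countable union of walls. In particular it is $|m|$-null. Another such curve whose interior meets $\gamma((0,1))$ shares an arc with it. By Lemma 2.3(1), these curves form an $\eta$-null set. By Lemma 2.3(3) and Fubini's theorem, for almost every pair neither curve contains an endpoint of the other.

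*(3)⇒(1).* We may assume that $M=\eta(\mathcal C)>0$. Draw $\gamma_1,\gamma_2,\dots$ independently with law $\eta/M$. Almost surely they are pairwise disjoint, lie in $\operatorname{spt}m$, and have the form described in Proposition 3.7. By the law of large numbers,

$$\frac Mn\sum_{j\le n}\delta_{\gamma_j}\to\eta,\qquad \frac Mn\sum_{j\le n}\mu_{\gamma_j}\overset*\rightharpoonup m,\qquad\frac Mn\sum_{j\le n}\operatorname{len}\gamma_j\to\|m\| .$$

Each $\gamma_j$ can be approximated, uniformly and in length, by suitably parametrized smooth embedded arcs. Indeed, arcs and Jordan curves have simple inscribed polygons of arbitrarily small mesh [7], and the corners can be rounded. A curve that makes one or more full turns around a smooth Jordan curve is approximated by a spiral in a tubular neighbourhood.

Let $\alpha$ be a smooth embedded arc with unit normal $N$. For small $\delta$, the map $\Theta(s,r)=\alpha(s)+rN(s)$ is an embedding on $[0,1]\times(-\delta,\delta)$. Choose $r\in(-\delta,\delta)$, $a\in(0,\delta)$ and $b\in(1-\delta,1)$ independently, with smooth compactly supported densities, and let $\zeta$ be the density of $r$. The average of the measures of the arcs $\Theta(\cdot,r)|_{[a,b]}$ is $f\,dx$, where

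$$f(\Theta(s,r))=\zeta(r)\,\mathbb P(a<s<b)\,\frac{\partial_s\Theta}{|\det D\Theta|}.$$

This field is smooth and compactly supported, $\|\operatorname{div}f\|_{L^1}=2$, and the arcs form a classical decomposition of it.

For fixed $n$, perform this construction in disjoint neighbourhoods of $\gamma_1,\dots,\gamma_n$ and add the fields with weights $M/n$. The divergence of the sum has norm $2M$. A diagonal choice of the accuracies gives (1).

Existence follows from Proposition 4.2, and convexity from (4). □

We now return to the inverse problem. Assume that $\lambda>0$, that $\Phi$ is weak\*-to-weak continuous, and that the infima of (CROC) over $\mathcal V(\mathcal X)$ and $\mathcal W(\mathcal X)$ agree, as in [22, Theorem 4.3].

**Corollary 4.4.** *Let $(f_n\,dx)\subset\mathcal W(\mathcal X)$ be a minimizing sequence of locally Lipschitz fields, converging weak\* in $\mathcal V(\mathcal X)$ to $m$. Let $0\le\chi\in C_c^\infty(\mathcal X)$. Then $(\chi f_n)$ is an approximation of $\chi m$, so the limit decompositions given by Proposition 4.2 are non-crossing. If $\operatorname{spt}\chi$ contains no concentration point of $m$, almost all of their curves follow the leaves of $m$ inside $\{\chi>0\}$.*

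*Proof.* The three terms of (CROC) are lower semicontinuous, and their sum converges to its value at the minimizer $m$. Hence each term converges. Lower semicontinuity with the weights $\chi$ and $\max\chi-\chi$ then gives $\int\chi|f_n|\,dx\to\int\chi\,d|m|$. The norms $\|\operatorname{div}(\chi f_n)\|_{L^1}$ are bounded. Apply Proposition 4.2, Theorem 4.3 and Remark 3.6. □

The fields $f_n$ and $\chi f_n$ have the same orbits in $\{\chi>0\}$. Under the hypothesis of the corollary, all minimizing sequences with limit $m$ therefore select the same leaves there.

## 5. Examples

### 5.1 Two Crossing Filaments

Let $m=a\mu_{\alpha_1}+b\mu_{\alpha_2}$, where $a\ge b>0$ and the segments $\alpha_1,\alpha_2$ meet transversally at an interior point $o$. Consider a non-crossing decomposition in which almost no curve starts or ends at $o$. By coherence, its curves run forward along the four arms.

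Let $\pi_{ij}$ be the weight of the curves that reach $o$ along $\alpha_i$ and leave along $\alpha_j$. Then

$$\pi_{11}+\pi_{12}=\pi_{11}+\pi_{21}=a,\qquad\pi_{21}+\pi_{22}=b,\qquad\pi_{11}\pi_{22}=0 .$$

It follows that $\pi_{22}=0$, $\pi_{12}=\pi_{21}=b$ and $\pi_{11}=a-b$. The fainter filament is never followed through the crossing, and for equal amplitudes neither filament is. This concerns limits of exact solutions of (1). A numerical solver with a finite step can jump between orbits.

### 5.2 A Single Concentration Point

The following singularity is of the type used in [11]. In polar coordinates, let $\psi=\zeta(r)\sin2\vartheta$, where $\zeta$ is smooth, has bounded support, and equals one for $r\le1$. The field $f=\nabla^\perp\psi$ is divergence-free and lies in $L^p$ for every $p<2$. Its only concentration point is the origin.

Take a smooth nonincreasing function $\chi$, equal to one near $0$ and to zero on $[1,\infty)$, with $\chi'<0$ wherever $0<\chi<1$. Set

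$$\psi_n^\pm=\psi+\chi(nr)(\pm1-\psi).$$

The smooth fields $\nabla^\perp\psi_n^\pm$ differ from $f$ by at most $Cr^{-1}\mathbb 1_{\{r<1/n\}}$. Both sequences therefore converge to $f$ in every $L^p$ with $p<2$, and both are approximations.

For $t\in(-1,1)$, the level $\{\psi=t\}$ in the unit disc consists of four rays. The level of $\psi_n^+$ is given by

$$(1-\psi)(1-\chi(nr))=1-t .$$

It joins the two sides of each sector of $\{\psi<t\}$. In the same way, the level of $\psi_n^-$ joins the two sides of each sector of $\{\psi>t\}$. A trajectory arriving along a given ray thus turns left in one limit and right in the other. Selection fails even for norm convergence in $\mathcal W$.

### 5.3 Two Transverse Foliations

**Proposition 5.1.** *There is a homeomorphism $(u,v)$ of $Q=[0,1]^2$, equal to the identity on $\partial Q$ and lying in $W^{1,p}$ for all $p<2$, such that*

$$m=\mathbb 1_Q\nabla^\perp(u+v)\,dx$$

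*belongs to $\mathcal V_c$, has no concentration point, and has both of the following decompositions:*

1. *the level arcs of $u+v$, which are pairwise disjoint;*
2. *the level arcs of $u$ together with those of $v$, where each arc of the first family crosses each arc of the second.*

The proof is given in Appendix C. By Theorem 4.3, the first decomposition is a limit of integral curves and the second is not. The theorem thus makes a choice between decompositions that have no arc in common.

Sobolev homeomorphisms with vanishing Jacobian are due to Hencl [15]. Our construction is a variant of the laminate method of [12], with control on the directions of the two gradients.

## Conclusion

A compactly supported planar divergence-measure field without concentration points has canonical integral curves. They are defined by the absence of flux across them, and every Lipschitz approximation with converging mass and $L^1$-bounded divergence selects them. This holds even when other decompositions of the field cross throughout a square.

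At concentration points, including the filaments of sparse solutions of (CROC), limits of integral curves still cannot cross, but they may depend on the approximation. We do not classify the possible limits there.

## A. Proof of Proposition 3.7

Throughout Appendices A and B, curves have constant speed. This reparametrization affects none of the properties involved.

A *piece* of $\gamma$ in a disc $B$ is the restriction of $\gamma$ to the closure of a component of $\gamma^{-1}(B)$, rescaled to $[0,1]$. A *chart* $(B,I_-,I_+)$ consists of a disc with rational centre and radius and two disjoint closed arcs of $\partial B$ with rational angular endpoints. There are countably many charts.

A *traverse* of a chart is a piece that starts in $I_-$ and ends in $I_+$. Given a decomposition $\eta$, put

$$\nu=\int\sum_{c\text{ traverse of }\gamma}\delta_c\;d\eta(\gamma).$$

This measure is finite, because the lengths of traverses are bounded below. By Lemma 2.3(3),

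$$\nu\{c:x\in c\}=0\quad\text{for every }x.\tag{5}$$

Let $\eta$ be non-crossing. In this appendix we consider only coherent curves in $\operatorname{spt}\eta$. They have full measure, and no two of them cross.

*Step 1: Almost no curve has a closed piece based on $\partial B$.* Fix a rational disc $B$. Such a piece $c$ satisfies $\langle\mu_c,\xi\rangle=\operatorname{len}c>0$. Green's formula gives $\mu_c=-\nabla^\perp\operatorname{wind}(c,\cdot)$, so $c$ has nonzero winding number about some rational point $z\notin c$.

Fix $z$, and let $c,c'$ be two such pieces with different base points. Let $U$ and $U'$ be the components of their complements that contain $z$. We have $\operatorname{wind}(c,c'(0))=0$, since $c'(0)\in\partial B\setminus c$. By (3) and the absence of crossings, $\operatorname{wind}(c,\cdot)$ vanishes on all of $c'\setminus c$. Hence $c'$ misses $U$, and $U\subset U'$. By symmetry $U=U'$, so $c'$ contains $\partial U$.

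Once $c$ is fixed, every such piece therefore passes through $c(0)$ or through a fixed point of $\partial U$. Lemma 2.3(3) and a countable union over $z$ conclude the step.

*Step 2: Almost no traverse meets a given piece.* Fix a chart. Close each traverse $c$ by a simple path outside $\overline B$, and let $w_c$ be the winding number of the resulting loop. It takes different values on the two arcs of $\partial B\setminus\{c(0),c(1)\}$.

Let $\beta$ be a subcurve of a piece in $B$. By (5), almost every $c$ avoids the endpoints of $\beta$, and these are the only points where $\beta$ can meet $\partial B$. Hence (3) gives

$$w_c(\beta(0))=w_c(\beta(1))\quad\text{for }\nu\text{-almost every }c .$$

Suppose that two traverses $c_1,c_2$ meet a piece $p$. Their starting points are connected by three such subcurves, lying in $c_1$, $p$ and $c_2$. Thus $w_c(c_1(0))=w_c(c_2(0))$ for almost every $c$. In other words, almost no traverse starts between $c_1(0)$ and $c_2(0)$ in $I_-$.

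The distribution of starting points has no atom, by (5). It therefore vanishes on the smallest subarc of $I_-$ containing the starting points of all traverses that meet $p$.

*Step 3: Disjointness.* Fix a curve $\gamma_0$. Suppose that $\gamma$ meets it at a point $y$ different from $\gamma(0)$ and $\gamma(1)$. Choose a rational disc containing $y$ whose closure contains neither endpoint of $\gamma$. A piece of $\gamma$ through $y$ is either a closed piece based on the boundary circle or a traverse of some chart, and it meets one of the countably many pieces of $\gamma_0$. By Steps 1 and 2, these curves $\gamma$ form a null set.

By Lemma 2.3(3) and Fubini's theorem, for almost every pair the endpoints of $\gamma$ also lie outside $\gamma_0$. Hence $\eta$ is disjoint.

*Step 4: The shape of the curves.* Almost every curve is missed by almost every other curve. Among the curves with this property whose image contains a triod, choose a maximal pairwise disjoint family. It is countable by Theorem 2.6. Every curve of this kind meets a member of the family, so all of them together form a null set.

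By Theorem 2.6 again, almost every image is an arc or a Jordan curve, and it has finite length. Write $\gamma=J\circ h$, where $J$ is its arclength parametrization, periodic in the closed case, and $h$ is Lipschitz. If $h(s)=h(s')$ with $s<s'$, a change of variables gives $\mu_{\gamma|[s,s']}=0$. This contradicts coherence. Hence $h$ is strictly monotone. □

## B. Proof of Proposition 3.8

Let $\eta$ be disjoint. Call a curve *good* if it is coherent, has the form given by Proposition 3.7, and is missed by almost every curve. Good curves have full measure, and they are walls by Proposition 3.2(1). From now on, all pieces and traverses come from good curves. In particular, traverses are arcs.

Fix a chart $(B,I_-,I_+)$ for which $\nu$ has mass $M>0$.

*Step 1: A local stream function.* Call one of the two components of $\partial B\setminus(I_-\cup I_+)$ the top. For a traverse $c$, let $E_c$ be the component of $\overline B\setminus c$ containing the top. Define

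$$u(x)=\nu\{c:x\in E_c\},\qquad x\in\overline B .$$

By (5) and dominated convergence, $u$ is continuous. It is constant on each piece $p$, since almost every traverse misses $p$. Denote this constant by $\ell(p)$.

The sets $E_c$ of disjoint traverses are nested. Consequently,

$$u\ge\ell(c)\ \text{ on }E_c,\qquad u\le\ell(c)\ \text{ on }\overline B\setminus E_c.\tag{6}$$

On $I_-$, the function $u$ is the distribution function of the starting points, which have no atom. Since $\ell(c)=u(c(0))$, we obtain

$$\ell_\#\nu=\mathcal L^1|_{[0,M]} .\tag{7}$$

*Step 2: Almost every level is a single arc.* By (7), we can choose a traverse $c_t$ of level $t$ for each $t$ in a set $T_0\subset[0,M]$ of full measure. For each member $O$ of a countable base of $\mathcal C$, the set $\{t\in T_0:c_t\in O\}$ has only countably many points isolated on one side. Hence, for $t$ in a set $T_1$ with $T_0\setminus T_1$ countable, $c_t$ is a uniform limit of arcs $c_{t'}$ both along a sequence $t'\downarrow t$ and along a sequence $t'\uparrow t$.

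A point outside $c_t$ stays on the same side of all sufficiently close traverses, by stability of winding numbers. Together with (6), this gives

$$\{u>t\}=E_{c_t},\qquad\{u=t\}=c_t\qquad(t\in T_1).\tag{8}$$

Repeating the argument within $T_1$, we find that for almost every $t\in T_1$ there are $t_k\in T_1$ with

$$t_k>t,\qquad t_k\downarrow t,\qquad c_{t_k}\to c_t\ \text{ uniformly}.\tag{9}$$

*Step 3: Thin strips.* Let $\pi=\int\sum_p\delta_p\,d\eta$, where the sum runs over all pieces of $\gamma$ in $B$. Then $\pi\ge\nu$, and

$$m|_B=\int\mu_p\,d\pi,\qquad\int\operatorname{len}p\,d\pi=|m|(B).$$

Disintegrate the finite measure $\operatorname{len}\cdot\,\pi$ with respect to $\ell$, and divide by the length again. This gives $\pi=\int\pi_t\,dt+\pi^s$, where $\pi_t$ is carried by pieces of level $t$ and $\pi^s$ lies over a Lebesgue-null set of levels.

For $t\in T_1$, a piece of level $t$ is a subarc of $c_t$ by (8). It has the same orientation as $c_t$, since both are coherent. By (7) and $\pi\ge\nu$, the measure $\pi_t$ gives weight at least one to the whole arc $c_t$ for almost every $t$. Thus

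$$m_t:=\int\mu_p\,d\pi_t=\theta_t\,\mu_{c_t},\qquad\theta_t\ge1,\tag{10}$$

where $\theta_t$ is integrable with respect to length on $c_t$.

Similarly, disintegrate $|\operatorname{div}m|$ on $B$ with respect to $u$, as $\int\kappa_t\,dt+\kappa^s$. Put $S_{t,\varepsilon}=B\cap\{t<u<t+\varepsilon\}$. Apply Lebesgue's differentiation theorem to the total masses and to a countable dense family of test functions. For almost every $t$, as $\varepsilon\downarrow0$, we obtain in $B$

$$\frac{\mathbb 1_{S_{t,\varepsilon}}}{\varepsilon}\,m\overset*\rightharpoonup m_t,\qquad\frac{\mathbb 1_{S_{t,\varepsilon}}}{\varepsilon}\,|m|\overset*\rightharpoonup\theta_t|\mu_{c_t}|,\qquad\frac{\mathbb 1_{S_{t,\varepsilon}}}{\varepsilon}\,|\operatorname{div}m|\overset*\rightharpoonup\kappa_t .\tag{11}$$

*Step 4: A wall that changes level closes off a strip.* We claim that $u$ is constant on every arc $\sigma\subset B$ that is a wall. Suppose not. After restricting or reversing $\sigma$, we may assume that $u(\sigma(0))<u(\sigma(1))$. Since

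$$\int\kappa_t(\sigma)\,dt\le|\operatorname{div}m|(\sigma)=0,$$

we can choose $t$ strictly between these two values such that (8)–(11) hold and $\kappa_t(\sigma)=0$.

Let $a$ be the last parameter with $u(\sigma(a))=t$, and put $x=\sigma(a)$. For large $k$, let $b_k$ be the first parameter after $a$ with $u(\sigma(b_k))=t_k$. Then $b_k\downarrow a$, so the arcs $\sigma_k=\sigma|_{[a,b_k]}$ shrink to $x$.

By (8), the set $S_k=B\cap\{t<u<t_k\}$ is the Jordan domain between $c_t$ and $c_{t_k}$. The arc $\sigma_k$ joins these two sides, and its interior lies in $S_k$. It divides $S_k$ into two Jordan domains $D_k^-$ and $D_k^+$, adjacent to $I_-$ and $I_+$ respectively.

The three walls $c_t$, $c_{t_k}$ and $\sigma_k$ meet only at the two endpoints of $\sigma_k$. Proposition 3.2(2) therefore gives

$$\operatorname{div}\big(\mathbb 1_{D_k^-}m\big)=\mathbb 1_{D_k^-}\operatorname{div}m\quad\text{in }B.\tag{12}$$

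*Step 5: Passage to the limit.* Along a subsequence, $(t_k-t)^{-1}\mathbb 1_{D_k^\pm}m$ converges weak\* in $B$ to a measure $m^\pm$. By (11), (12) and $|m|(\sigma)=0$,

$$m^-+m^+=m_t,\qquad|m^\pm|\le\theta_t|\mu_{c_t}|,\qquad|\operatorname{div}m^-|\le\kappa_t.\tag{13}$$

Let $c^-$ and $c^+$ be the closed parts of $c_t$ before and after $x$. By (9) and the injectivity of $c_t$, the parameter of $\sigma(b_k)$ on $c_{t_k}$ tends to the parameter of $x$ on $c_t$. Hence $\partial D_k^\pm$ eventually lies in any given neighbourhood of $c^\pm$.

An arc does not separate the plane. A small closed disc disjoint from $c^\pm$ can therefore be joined to the exterior of $\overline B$ by a path avoiding $c^\pm$. For large $k$, the disc and the path miss $\partial D_k^\pm$, and so they miss $D_k^\pm$. It follows that $m^\pm$ is supported in $c^\pm$. Neither measure has an atom at $x$, by (13). Consequently,

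$$m^-=\theta_t\,\mu_{c^-}.$$

Multiply $m^-$ by a nonnegative function in $C_c^\infty(B)$ equal to one near $x$, and apply Theorem 2.5. The resulting curves lie in $c^-$, so they are subarcs of it. For almost every $y\in c^-$ near $x$, the subarcs containing $y$ have total weight $\theta_t(y)\ge1$. Each of them has an endpoint on the closed part of $c^-$ between $y$ and $x$. That part therefore has $|\operatorname{div}m^-|$-measure at least one.

Letting $y\to x$ along $c^-$ and using (13), we obtain

$$1\le|\operatorname{div}m^-|(\{x\})\le\kappa_t(\{x\})\le\kappa_t(\sigma)=0 .$$

This contradiction proves the claim.

*Step 6: Absence of branch points.* By (7) and the countability of the charts, almost every good curve $\gamma$ has the following property: each of its traverses belongs to a chart of positive mass and has its level in the corresponding set $T_1$.

Let $s\in(0,1)$. The curve $\gamma$ is injective near $s$. In a sufficiently small rational disc containing $\gamma(s)$, the piece through the parameter $s$ therefore has two distinct endpoints on the boundary circle. It is a traverse of some chart, at a level $t\in T_1$.

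If $\gamma(s)$ were a branch point, we could shorten its three walls so that they lie in $B$. By the claim, they would lie in $\{u=t\}$. By (8) this set is an arc, which contains no triod.

Thus $\gamma((0,1))$ contains no branch point. Since $\gamma$ is a wall, its short interior subarcs are regular, and $\gamma$ follows a leaf. □

## C. Proof of Proposition 5.1

In this appendix $|\cdot|$ is the Euclidean norm. A decomposition for this norm is a decomposition for every norm, since its curves are positively tangent to the field.

*Step 1: The iteration.* We construct Lipschitz homeomorphisms $\Psi_n=(u_n,v_n)$ of $Q$, equal to the identity on $\partial Q$. Each is affine on countably many disjoint open cells that cover $Q$ up to a null set. Start from $\Psi_0=\mathrm{id}$, and write $a_n=\nabla u_n$, $b_n=\nabla v_n$ and $J_n=\det D\Psi_n$.

Consider a cell on which $|a_n|\le|b_n|$. On the other cells, exchange the roles of the two coordinates. Choose $\varepsilon>0$ with $\varepsilon|b_n|\le2^{-n-6}|a_n|$. By Vitali's theorem, the cell is covered up to a null set by disjoint closed parallelograms of the form

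$$P=\big\{\tfrac12|u_n-\alpha|+\varepsilon|v_n-\beta|\le r\big\},$$

contained in the cell, with $P$ and $\Psi_n(P)$ of diameter at most $2^{-n}$. On $P$, set

$$u_{n+1}=u_n+r-\tfrac12|u_n-\alpha|-\varepsilon|v_n-\beta|,\qquad v_{n+1}=v_n .$$

Leave $\Psi_n$ unchanged outside the parallelograms.

The new map agrees with $\Psi_n$ on $\partial P$. For fixed $v_n$, its first coordinate is strictly increasing in $u_n$, so it maps $P$ homeomorphically onto $\Psi_n(P)$. The added functions have disjoint supports and uniformly bounded Lipschitz constants. Thus $\Psi_{n+1}$ is a Lipschitz homeomorphism. The new cells are the four triangles of each $P$. They have equal areas, and on them

$$a_{n+1}=(1\pm\tfrac12)a_n\pm\varepsilon b_n,\qquad b_{n+1}=b_n,\qquad J_{n+1}=(1\pm\tfrac12)J_n .$$

*Step 2: Convergence.* At step $n$ the direction of each gradient changes by at most $2^{-n-4}$. Hence $a_n$ stays within an angle $1/8$ of $(1,0)$, and $b_n$ stays within an angle $1/8$ of $(0,1)$. In particular $J_n\ge\frac12|a_n||b_n|$, and

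$$|D\Psi_{n+1}-D\Psi_n|\le\min(|a_n|,|b_n|)\le(2J_n)^{1/2}.\tag{14}$$

For $1\le p<2$, strict concavity gives

$$\int_QJ_n^{p/2}\,dx=k_p^{\,n},\qquad k_p=\tfrac12\Big[(\tfrac12)^{p/2}+(\tfrac32)^{p/2}\Big]<1 .$$

The diameter bounds show that $\Psi_n$ and $\Psi_n^{-1}$ converge uniformly. The limit $(u,v)$ is therefore a homeomorphism. By (14), the convergence also holds in $W^{1,p}$ for every $p<2$, and

$$\min(|\nabla u|,|\nabla v|)=0\quad\text{almost everywhere}.\tag{15}$$

*Step 3: No concentration point.* Put $\psi=u+v$. The bounds on the directions give $|\nabla\psi|\le2(\partial_1\psi+\partial_2\psi)$. Let $R$ be the intersection of $Q$ with an axis-parallel square of side $2r$. Integration along horizontal and vertical lines gives

$$\int_R|\nabla\psi|\,dx\le8r\operatorname{osc}_R\psi .$$

Since $\psi$ is continuous, this is $o(r)$ at every point.

*Step 4: The two decompositions.* For $g\in\{u,v,u+v\}$, each level strictly between the extreme values of $g$ is the preimage of a segment under the homeomorphism $(u,v)$. It is therefore an arc with endpoints on $\partial Q$. The coarea formula for continuous $W^{1,1}$ functions [18] states that

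$$\int_Q|\nabla g|\,dx=\int\mathcal H^1(\{g=t\})\,dt .$$

Thus almost every level arc is rectifiable. Orient it with $\{g>t\}$ on its right. Green's formula, integrated in $t$, gives

$$\mathbb 1_Q\nabla^\perp g\,dx=\int\mu_{\{g=t\}}\,dt ,$$

and the coarea formula shows that there is no cancellation.

Taking $g=u+v$ gives the first decomposition and shows that $m\in\mathcal V_c$. By (15), $|\nabla(u+v)|=|\nabla u|+|\nabla v|$, so the sum of the decompositions for $u$ and $v$ is also a decomposition of $m$. For $s,t\in(0,1)$, the arc $\{u=s\}$ joins the two horizontal sides of $Q$ and the arc $\{v=t\}$ joins the two vertical sides. Their intersection number is $\pm1$. □
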